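\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,textwidth=6in,textheight=9in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\bounded}{\R^{m\times n}_{\leq r}}
\newcommand{\fixed}{\R^{m\times n}_{r}}
\newcommand{\pl}{P\L{}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the global and local guarantees for the desingularization of bounded-rank matrices}
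\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-constrained problem can be lifted to a smooth manifold by pairing each matrix with a subspace of its kernel.
Rebjock and Boumal showed that a Morse--Bott type assumption on the cost then yields the Polyak--\L ojasiewicz inequality for the lifted cost, even at rank-deficient minimizers.

We prove this directly, with the same constant, by testing the lifted gradient against a single tangent vector.
The proof needs one explicit family of curves and a Taylor expansion.
The same curves give the global guarantee.
\end{abstract}

\section{Introduction}

Let $f\colon\R^{m\times n}\to\R$ be continuously differentiable, let $r<\min(m,n)$, and consider
\begin{equation}\label{eq:P}\tag{P}
  \min_{X\in\bounded} f(X), \qquad\text{where}\qquad \bounded=\{X\in\R^{m\times n}:\rank X\leq r\}.
\end{equation}
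The feasible set is singular wherever the rank drops below $r$.
\citet{KO} remove these singularities by recording part of the kernel.
With $\Gr$ the manifold of orthogonal projectors of rank $n-r$ on $\R^n$, their \emph{desingularization} is
\[
  \M=\{(X,P)\in\R^{m\times n}\times\Gr: XP=0\}, \qquad \varphi(X,P)=X.
\]
This is a vector subbundle of $\R^{m\times n}\times\Gr$, hence a smooth manifold, and $\varphi(\M)=\bounded$.
One can therefore minimize $g=f\circ\varphi$ over $\M$ in place of solving~\eqref{eq:P}.

\citet{RB} fix $\alpha>0$ and give $\M$ the Riemannian metric
\begin{equation}\label{eq:metric}
  \|(\dot X,\dot P)\|^2=\|\dot X\|_\F^2+\alpha\|\dot P\|_\F^2 .
\end{equation}
They obtain two guarantees.\footnote{Statement numbers refer to the revised version of their paper.}
The global one (their Theorem~4.1, a variant of a result of \citealp{LKB23}) concerns accumulation at stationary points.
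The local one (their Theorem~4.2) is their main new result: if $f$ has a Morse--Bott type property at a local minimizer $X$ of any rank, then $g$ satisfies the Polyak--\L ojasiewicz (\pl) inequality around $\varphi^{-1}(X)$.
This inequality is what gives standard algorithms their linear or superlinear rates.

Their proof of the local guarantee has four stages.
It shows through quotient manifolds that the preimage of the solution set is a manifold, and finds its tangent spaces.
It computes the tangent projectors of $\M$ and the gradient and Hessian of $g$.
It establishes the Morse--Bott property for $g$, by a Hessian estimate when $\rank X<r$ and a gradient estimate when $\rank X=r$.
Finally, it invokes the equivalence of Morse--Bott and \pl{} from \citet{RBfast}.

We need none of these stages.
Take $(Y,Q)\in\M$ with $Y$ near $X$, and let $Z$ be a minimizer closest to $Y$.
Since $YQ=0$, we have
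\[
  (Y-Z)Q=-ZQ.
\]
Thus the only part of the error $Y-Z$ that requires moving $Q$ lies in the column space of $Z$, and the nonzero singular values of $Z$ are bounded away from zero.
This lets us move on $\M$ along the error at a controlled speed.
The derivative of $g$ in that one direction is large enough to give \pl.

\subsection{Contributions}

\begin{itemize}
\item Section~\ref{sec:geometry} contains our only lemma, which differentiates an explicit curve on $\M$.
\item Section~\ref{sec:global} deduces the global guarantee (Theorem~\ref{th:global}).
\item Section~\ref{sec:transitivity} proves the local guarantee (Theorem~\ref{th:local}).
The Morse--Bott property of $g$, which is Theorem~4.12 of \citet{RB}, then comes out as a corollary with the same constant.
\end{itemize}
These proofs use only textbook calculus on manifolds and linear algebra.
When $\rank X=r$, the Hessian in the hypothesis must be understood as the Riemannian one, as it is in the original proof.
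Appendix~\ref{app} shows that the theorem is false otherwise, and that this reading loses no case in which the conclusion holds.

\subsection{Related work}

\paragraph{Global guarantees.}
\citet{HLB} showed that second-order critical points of the factorization $LR^\top$ map to stationary points of~\eqref{eq:P}.
\citet{LKB23,LKB25} established this for the desingularization.
Section~\ref{sec:global} uses the rank-one perturbations familiar from these works, and is included for completeness.

\paragraph{Local guarantees.}
We know of no proof of Theorem~\ref{th:local} other than the original one.
The composition rules of \citet{LP} and \citet{JO} for \L ojasiewicz inequalities require the inner map to be a submersion or to have constant rank, which fails for $\varphi$ above rank-deficient matrices.

Two ideas in our proof are borrowed.
Pairing the gradient with the displacement from a nearest minimizer is the usual way to use a restricted secant inequality \citep{KNS}, and \citet[\S2]{RBfast} use Taylor expansions at a nearest minimizer to pass from Morse--Bott to \pl.
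Also, the near-tangency of the error is central to analyses of low-rank recovery on the fixed-rank manifold: see \citet{WCCL} and, for an overestimated rank, \citet{LZ}.
What we add is a lift of the error to $\M$ with a bound on its length.

\subsection{Conventions}

The Frobenius and spectral norms are $\|\cdot\|_\F$ and $\|\cdot\|_2$.
Inner products and distances between matrices are the Frobenius ones.
The pseudo-inverse of a matrix $Z$ of rank $s\geq1$ satisfies $\|Z^\dagger\|_2=1/\sigma_s(Z)$, and $0^\dagger=0$.
Submanifolds are embedded, with tangent and normal spaces denoted by $\T$ and $\N$.

The tangent cone $\T_X\bounded$ consists of all limits of $(X_k-X)/t_k$ with $X_k\in\bounded$ and $t_k\downarrow0$.
We call $X$ \emph{stationary} for~\eqref{eq:P} if $\langle\nabla f(X),E\rangle\geq0$ for all $E$ in that cone.
Near a matrix of rank $r$, the feasible set coincides with the manifold $\fixed$ of rank-$r$ matrices, so there the cone is a tangent space.

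The gradient $\nabla g$ and Hessian $\nabla^2g$ refer to~\eqref{eq:metric}.
A point is \emph{second-order critical} if $\nabla g=0$ and $\nabla^2g\succeq0$ there.
We say $g$ satisfies \emph{\pl{} with constant $\nu>0$} around a local minimizer $(X,P)$ if $g-g(X,P)\leq\frac1{2\nu}\|\nabla g\|^2$ on a neighborhood of it.

\section{Geometry of the desingularization}\label{sec:geometry}

There are two simple ways to move from $(Y,Q)\in\M$.
We can add to $Y$ a matrix that vanishes on the range of $Q$.
We can also multiply $Y$ on the right by an invertible matrix and carry the subspace along.
The following curve does both.

\begin{lemma}\label{lem:curve}
Let $(Y,Q)\in\M$, $A\in\R^{m\times n}$ and $B\in\R^{n\times n}$.
There is a smooth curve $(Y(t),Q(t))$ on $\M$, equal to $(Y,Q)$ at $t=0$, with
\begin{equation}\label{eq:curve}
  Y(t)=\big(Y+tA(I-Q)\big)(I+tB).
\end{equation}
Its initial velocity satisfies
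\[
  \dot Y=A(I-Q)+YB,\qquad \dot QQ=-(I-Q)BQ,\qquad \|\dot Q\|_\F^2\leq2\|B\|_\F^2 .
\]
In particular, $A(I-Q)+YB\in\T_Y\bounded$.
\end{lemma}
\begin{proof}
For small $t$, the matrix $(I+tB)^{-1}Q$ has rank $n-r$ and $Y(t)$ vanishes on its range.
Let $Q(t)$ be the orthogonal projector onto that range.
Differentiating $(I-Q(t))(I+tB)^{-1}Q=0$ gives the formula for $\dot QQ$.
Differentiating $Q(t)=Q(t)^2$ gives $\dot Q=\dot QQ+(\dot QQ)^\top$.
These two terms are orthogonal because $Q(I-Q)=0$, so $\|\dot Q\|_\F^2=2\|(I-Q)BQ\|_\F^2\leq2\|B\|_\F^2$.
\end{proof}

\section{Convergence guarantees}

We state both guarantees before proving them.

\begin{theorem}[Global convergence]\label{th:global}
Let $(X_0,P_0)\in\M$ and assume $\mathcal K=\{X\in\bounded:f(X)\leq f(X_0)\}$ is compact.
Then the sublevel set $\{g\leq g(X_0,P_0)\}$ is compact, so every sequence $(X_k,P_k)_{k\geq0}$ along which $g$ is non-increasing has an accumulation point.
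If $f$ is $\mathrm C^2$ and these accumulation points are all second-order critical, then every accumulation point of $(X_k)$ is stationary for~\eqref{eq:P}.
\end{theorem}

Let $\Sol$ be the set of local minimizers of~\eqref{eq:P}.
The hypothesis of the next theorem is recalled in Definition~\ref{def:mb}.

\begin{theorem}[Local convergence]\label{th:local}
Let $f$ be $\mathrm C^2$ and have the Morse--Bott type property at $X\in\Sol$ with constant $\mu$.
Set $\kappa=1+2\alpha\|X^\dagger\|_2^2$ and fix $0<\mu'<\mu$.
Then every $(Y,Q)\in\M$ with $Y$ close enough to $X$ satisfies
\begin{equation}\label{eq:main}
  \frac{\mu'}2\dist(Y,\Sol)^2\;\leq\;f(Y)-f(X)\;\leq\;\frac{\kappa}{2\mu'}\|\nabla g(Y,Q)\|^2 .
\end{equation}
In particular, $g$ satisfies \pl{} with constant $\mu'/\kappa$ around each point of $\varphi^{-1}(X)$.
\end{theorem}

If $X$ has rank $s\geq1$, then $1/\kappa=\sigma_s(X)^2/(2\alpha+\sigma_s(X)^2)$, the factor found by \citet{RB}.

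\subsection{Global convergence}\label{sec:global}

\begin{proof}[Proof of Theorem~\ref{th:global}]
The sublevel set is closed in $\mathcal K\times\Gr$, hence compact.
Since $\Gr$ is compact, each accumulation point $X$ of $(X_k)$ comes from an accumulation point $(X,P)$ of $(X_k,P_k)$.
Suppose $(X,P)$ is second-order critical.
Along each curve~\eqref{eq:curve} based at $(X,P)$, the function $f$ then has zero first derivative and nonnegative second derivative at $t=0$.

If $\rank X=r$, then $I-P$ projects onto the row space of $X$, and the velocities $A(I-P)+XB$ make up $\T_X\fixed$.
So $X$ is stationary.

If $\rank X<r$, then $\dim\ker X+\dim\ker P>n$, so the two kernels share a unit vector $u$.
With $A=au^\top$ and $B=ub^\top$, the curve is $X+t\,au^\top+t^2ab^\top$.
Hence
\[
  \langle au^\top,\nabla^2f(X)[au^\top]\rangle+2a^\top\nabla f(X)b\geq0\qquad\text{for all }a\in\R^m,\ b\in\R^n.
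\]
The left side is affine in $b$, which forces $\nabla f(X)=0$.
\end{proof}

\subsection{The Morse--Bott type condition}

Here is the assumption of \citet[Def.~4.8]{RB}.

\begin{definition}\label{def:mb}
Let $X\in\Sol$ have rank $s$.
Let $H$ be $\nabla^2f(X)$ if $s<r$, and the Riemannian Hessian at $X$ of $f$ restricted to $\fixed$ if $s=r$ (see Appendix~\ref{app}).
The \emph{Morse--Bott type property} holds at $X$ with constant $\mu>0$ if
\begin{enumerate}
\item[(i)] near $X$, the set $\Sol$ is a $\mathrm C^1$ submanifold of $\R^{m\times n}$ whose points all have rank $s$, and
\item[(ii)] $\langle E,H[E]\rangle\geq\mu\|E\|_\F^2$ for all $E\in\N_X\Sol\cap\T_X\bounded$.
\end{enumerate}
\end{definition}

\subsection{Transitivity to the lifted cost}\label{sec:transitivity}

\begin{proof}[Proof of Theorem~\ref{th:local}]
\emph{Step 1: we may assume that $\nabla f=0$ on $\Sol$ near $X$ and that $H=\nabla^2f(X)$.}
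If $s<r$ this already holds, because for $Z\in\Sol$ near $X$ every coordinate line $Z+te_ie_j^\top$ is feasible.
If $s=r$, replace $f$ near $X$ by $f\circ\pi$, where $\pi$ is the rank-$r$ truncated SVD.
This map is smooth near $X$ and fixes feasible matrices, so neither the hypothesis nor the conclusion changes.
Points of $\Sol$ near $X$ are now unconstrained local minimizers, so the gradient vanishes at them.
In particular, the Euclidean and Riemannian Hessians give the same quadratic form on $\T_X\fixed$.

Since $\Sol$ is a $\mathrm C^1$ manifold, it follows that $f=f(X)$ on $\Sol$ near $X$.

\medskip\noindent
\emph{Step 2: the direction of the error.}
Suppose that~\eqref{eq:main} fails at points $(Y_k,Q_k)\in\M$ with $Y_k\to X$.
Submanifolds are locally closed, so for large $k$ there is a point $Z_k\in\Sol$ closest to $Y_k$, and $Z_k\to X$.
We have $Y_k\neq Z_k$, as otherwise the first two members of~\eqref{eq:main} would vanish.
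Write
\[
  Y_k-Z_k=\delta_kE_k,\qquad \delta_k=\dist(Y_k,\Sol),\qquad E_k\in\N_{Z_k}\Sol,\qquad\|E_k\|_\F=1.
\]
Because $Y_kQ_k=0$, the columns of $E_kQ_k=-Z_kQ_k/\delta_k$ lie in the range of $Z_k$.
Therefore
\[
  E_kQ_k=Z_kB_k,\qquad\text{where}\qquad B_k=Z_k^\dagger E_kQ_k .
\]
As $Z_k$ and $X$ have the same rank, $\|B_k\|_\F\leq\|Z_k^\dagger\|_2\to\|X^\dagger\|_2$.
Pass to a subsequence along which $(Q_k,E_k,B_k)\to(P,E,B)$.
Then $(X,P)\in\M$, the matrix $E$ is a unit vector of $\N_X\Sol$, and $EP=XB$.
Thus
\begin{equation}\label{eq:E}
  E=E(I-P)+XB,\qquad\|B\|_\F\leq\|X^\dagger\|_2 .
\end{equation}
By Lemma~\ref{lem:curve} at $(X,P)$, we have $E\in\T_X\bounded$.
So $\lambda=\langle E,H[E]\rangle$ satisfies $\lambda\geq\mu$.

\medskip\noindent
\emph{Step 3: testing the gradient.}
Apply Lemma~\ref{lem:curve} at $(Y_k,Q_k)$ with $A=E$ and the same $B$.
By~\eqref{eq:E}, the resulting tangent vectors $v_k=(\dot Y_k,\dot Q_k)$ satisfy
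\[
  \dot Y_k=E(I-Q_k)+Y_kB\to E,\qquad \|v_k\|^2\leq\|\dot Y_k\|_\F^2+2\alpha\|B\|_\F^2\leq\kappa+o(1).
\]
Taylor expansion at $Z_k$, with Step~1 and the continuity of $\nabla^2f$, gives
\[
  f(Y_k)-f(X)=\tfrac12\delta_k^2\big(\lambda+o(1)\big),\qquad\nabla f(Y_k)=\delta_k\big(H[E]+o(1)\big).
\]
By Cauchy--Schwarz and the chain rule,
\[
  \|\nabla g(Y_k,Q_k)\|^2\geq\frac{\langle\nabla f(Y_k),\dot Y_k\rangle^2}{\|v_k\|^2}\geq\delta_k^2\Big(\frac{\lambda^2}{\kappa}+o(1)\Big).
\]
After division by $\delta_k^2/2$, the three members of~\eqref{eq:main} are therefore $\mu'$, $\lambda+o(1)$, and at least $\lambda^2/\mu'+o(1)$.
Since $\mu'<\lambda<\lambda^2/\mu'$, both inequalities hold for large $k$, a contradiction.
\end{proof}

Both guarantees are now proved.
The original argument also yields the Morse--Bott property of $g$ along the way, and we recover it from~\eqref{eq:main}.

\begin{corollary}\label{cor:mb}
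Under the assumptions of Theorem~\ref{th:local}, let $(X,P)\in\varphi^{-1}(X)$.
Near $(X,P)$, the local minimizers of $g$ form a $\mathrm C^1$ submanifold $\Sol_g$ of $\M$, and
\[
  \langle v,\nabla^2g(X,P)[v]\rangle\geq\frac\mu\kappa\|v\|^2\qquad\text{for all }v\in\T_{(X,P)}\M\text{ normal to }\Sol_g.
\]
\end{corollary}
\begin{proof}
Points of $\varphi^{-1}(\Sol)$ are local minimizers of $g$, and by~\eqref{eq:main} there are no other critical points near $(X,P)$.
So $\Sol_g=\varphi^{-1}(\Sol)$ locally.

Let the columns of $U\in\R^{m\times s}$ and $W\in\R^{n\times(n-r)}$ be bases of the ranges of $X$ and $P$, and put $h(Z,Q)=U^\top ZQW$.
For $(Z,Q)\in\Sol\times\Gr$ near $(X,P)$, comparing ranks shows that $U^\top Z$ has the same kernel as $Z$ and that $QW$ has the same range as $Q$.
Thus $\Sol_g$ is locally the zero set of $h$ in $\Sol\times\Gr$.
For the velocities $\dot P$ of Lemma~\ref{lem:curve}, we have $\D h(X,P)[0,\dot P]=-U^\top XBW$, which ranges over all of $\R^{s\times(n-r)}$ as $B$ varies.
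Hence $\Sol_g$ is a $\mathrm C^1$ submanifold, with tangent space the kernel of $\D h(X,P)$ in $\T_X\Sol\times\T_P\Gr$.
As $h$ vanishes on $\M$, this space contains every $(\dot X,\dot P)\in\T_{(X,P)}\M$ with $\dot X\in\T_X\Sol$.

Now let $v=(\dot X,\dot P)$ be a unit eigenvector of $\nabla^2g(X,P)$, with eigenvalue $\theta\geq0$.
Along a smooth curve $(Y(t),Q(t))$ with initial velocity $v$, the inequalities~\eqref{eq:main} read
\[
  \mu'\dist(Y(t),\Sol)^2\leq\theta t^2+o(t^2)\leq\frac{\kappa}{\mu'}\theta^2t^2+o(t^2).
\]
If $\theta=0$, the first one gives $\dot X\in\T_X\Sol$, so $v$ is tangent to $\Sol_g$.
If $\theta>0$, the second one gives $\theta\geq\mu'/\kappa$ for every $\mu'<\mu$.
Normal vectors are therefore combinations of eigenvectors with eigenvalues at least $\mu/\kappa$.
\end{proof}

\section{Perspectives}

Step~3 needs only that the limiting error direction $E$ be the image of a tangent vector of controlled length.
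It would be interesting to know whether the same holds for the desingularizations of tensor varieties \citep{GPY}, or in the presence of orthogonally invariant constraints \citep{YGY}.

\appendix
\section{A note about the hypothesis at maximal rank}\label{app}

\citet{RB} write $\nabla^2f(X)$ in condition~(ii) at every rank.
For $s=r$, their proof takes the condition to be the usual Morse--Bott property on the manifold $\fixed$, and Definition~\ref{def:mb} follows that reading.
It agrees with the Euclidean reading when $\nabla f(X)=0$.
In general, however, the theorem is false with the Euclidean Hessian.

To see this, take $m=n=2$, $r=1$ and
\[
  f\left(\begin{bmatrix}a&b\\c&d\end{bmatrix}\right)=(a-1)^2+b^2+c^2-2ad+b^4,\qquad X=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\]
The tangent cone at $X$ is $\{d=0\}$, on which $\langle E,\nabla^2f(X)[E]\rangle=2\|E\|_\F^2$.
Feasible matrices satisfy $ad=bc$, so $(a,b,c)$ are coordinates on the feasible set near $X$.
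They are also coordinates on $\M$, because above $\fixed$ the map $\varphi$ has the smooth inverse $Y\mapsto(Y,I-Y^\dagger Y)$.
In these coordinates,
\[
  g=(a-1)^2+(b-c)^2+b^4 .
\]
Its only critical point is the minimizer $(1,0,0)$.
So $\Sol=\{X\}$ locally, and the Euclidean version of the hypothesis holds with $\mu=2$.
Yet at $(1,t,t)$ we have $g=t^4$ and $\|\nabla g\|^2=O(t^6)$, so \pl{} fails.

Conversely, at rank $r$ the hypothesis of Definition~\ref{def:mb} is necessary.
If $g$ satisfies \pl{} around $\varphi^{-1}(X)$, then so does the restriction of $f$ to $\fixed$ around $X$, since $\varphi$ is a local diffeomorphism there.
A $\mathrm C^2$ function on a Riemannian manifold that satisfies \pl{} around a local minimizer has the Morse--Bott property at that point \citep[Cor.~2.17]{RBfast}.
Theorem~\ref{th:local} thus covers every rank-$r$ minimizer of a $\mathrm C^2$ cost for which the \pl{} conclusion is true.

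\end{document}
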